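# Finite termination of the explicit exchange algorithm over a second-order cone without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**  In this paper, we study the explicit exchange algorithm of Hayashi and Wu for linear semi-infinite programs over a second-order cone in $\Re^n$, with one constraint added per iteration. They proved finite termination when the subproblems have unique primal and dual solutions with no duality gap, the primal iterates and dual slacks are bounded, and four uniform nondegeneracy conditions hold. We remove the four conditions and the dual bound. We also bound the number of iterations by $(C/\gamma)^{n+4}$, where $\gamma$ is the tolerance and $C$ depends only on bounds for the iterates and the constraint data. The exponent cannot be lowered below $n$. With lexicographic tie-breaking, solvable subproblems and bounded iterates suffice for termination over any strictly convex cone. Examples show that boundedness cannot simply be omitted, and that the theorem fails for every product of two or more second-order cones of total dimension at least three.

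## 1 Introduction

A semi-infinite program (SIP) has finitely many variables and infinitely many constraints; see [7] for a survey. We consider the linear conic SIP

$$
\begin{aligned}
\text{Minimize}\quad & c^\top x\\
\text{subject to}\quad & x\in K,\quad y(x,t):=a(t)^\top x-b(t)\ge 0\ \ (\forall t\in T),
\end{aligned}\tag{1.1}
$$

where $T$ is compact, $a$ and $b$ are continuous, and $K\subset\Re^n$ is a proper cone (closed, convex, pointed, with nonempty interior). The main case is the second-order cone (SOC)
$$\mathcal K^n:=\{(x_1,\tilde x)\in\Re\times\Re^{n-1}\mid x_1\ge\|\tilde x\|\}.$$

An exchange method solves a relaxation with finitely many constraints, adds a violated constraint, and discards inactive ones. Discarding keeps the subproblems small, but it allows the iterates to return to regions that were cut off earlier. The classical remedy, going back to Topkis [12], is a strict convexity property of the objective. Okuno, Hayashi and Fukushima [10] obtain this property by regularization, and Bigi and Tomassini [1] by a proximal term. Oustry and Cerulli [11] prove an $O(1/k)$ rate for strongly convex objectives.

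For linear objectives, Lai and Wu [9] introduced an explicit algorithm, which Hayashi and Wu [5] extended to $K=\mathcal K^n$. Their main result [5, Theorem 3.1] gives finite termination under two assumptions. Assumption A, restated in Section 3, asks for unique primal and dual solutions of the subproblems with equal values. Assumption B asks, uniformly over the whole run, for

- (a) bounded primal iterates and bounded dual slack vectors;
- (b) a positive lower bound on the retained multipliers;
- (c) strict complementarity in the cone, with a fixed margin;
- (d), (e) two regularity conditions on the retained constraints, for iterates on the boundary and in the interior of the cone, respectively.

Zhang, Wu and López [13] studied the same discarding rule for convex SIPs. Hayashi, Zhang and Wu [6] treated convex SIPs with SOC constraints, using either strict convexity or SOC complementarity. We know of no earlier termination proof for the algorithm of [5] that avoids uniform nondegeneracy conditions.

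Our main purpose is to show that the bound on the primal iterates is the only part of Assumption B that is needed. Under Assumption A, if $\|x^k\|\le M$ and $\|(a(t),b(t))\|\le L$, the unchanged algorithm with tolerance $\gamma$ stops after at most
$$
\left(40L\sqrt{1+M^2}\,/\,\gamma\right)^{n+4}\tag{1.2}
$$
iterations. The bound involves neither $c$ nor the multipliers.

The bound on the iterates is unnecessary if the solution set is nonempty and bounded and each added constraint attains a fixed fraction of the largest violation. With lexicographic tie-breaking, Assumption A can be replaced by solvability of the subproblems, and termination holds over every strictly convex cone.

We also address the extension to several cones, raised at the end of [5]. Among symmetric cones, Assumption A and bounded iterates guarantee termination exactly for the cones of rank at most two, that is, for the linear images of a single SOC.

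Our proof orders the retained constraints by age, which makes them a triangular system with respect to earlier iterates. This quantifies the linear independence of working sets that is familiar from dual active-set methods [4]. The lexicographic rule comes from linear programming [2], and our lower bound is in the spirit of Klee and Minty [8].

Section 2 collects preliminaries. Section 3 states the algorithm and proves the termination theorems. Section 4 gives the examples that delimit them, and Section 5 lists remaining questions.

## 2 Preliminaries

### 2.1 Spectral values and strictly convex cones

A proper cone $K$ is *strictly convex* if $p+q\in\operatorname{int}K$ for all linearly independent $p,q\in K$. For $0<\eta\le1$, let $\omega(\eta)$ be the largest $r\in[0,1]$ such that $K$ contains the closed ball $B(p+q,r)$ whenever
$$
p,q\in K,\qquad \|q\|\le\|p\|\le1,\qquad \operatorname{dist}(q,\Re_+p)\ge\eta.\tag{2.1}
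$$
For the SOC we use the spectral values $\lambda_1(x)=x_1-\|\tilde x\|$ and $\lambda_2(x)=x_1+\|\tilde x\|$.

**Proposition 2.1** *If $K$ is strictly convex, then $\omega(\eta)>0$. The cone $\mathcal K^n$ is strictly convex, and it has $\omega(\eta)\ge\eta^2/7$.*

**Proof.** The pairs in (2.1) form a compact set, and each pair is linearly independent because $K$ is pointed. This gives the first claim.

For $\mathcal K^n$, put $P=\tilde p/p_1$ and $Q=\tilde q/q_1$, both of norm at most one. Then $\eta\le\|q-(q_1/p_1)p\|=q_1\|P-Q\|$. Since $q_1\le 1$,
$$
\lambda_1(p+q)\lambda_2(p+q)\ge2p_1q_1(1-P^\top Q)\ge p_1q_1\|P-Q\|^2\ge p_1\eta^2 .
$$
Also $q_1\le\|p\|\le\sqrt2p_1$, so $\lambda_2(p+q)\le2(1+\sqrt2)p_1$. Hence $\lambda_1(p+q)\ge\eta^2/(2+2\sqrt2)$. As $\lambda_1$ is $\sqrt2$-Lipschitz and $4+2\sqrt2<7$, we get $\omega(\eta)\ge\eta^2/7$. Strict convexity follows by scaling. ∎

### 2.2 Subproblems and duality

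For a finite set $E\subset T$, let $\mathrm P(E)$ be problem (1.1) with $E$ in place of $T$. Its dual $\mathrm D(E)$ is
$$
\text{Maximize }\sum_{t\in E}b(t)\nu(t)\quad\text{subject to}\quad \nu\ge0,\quad z:=c-\sum_{t\in E}\nu(t)a(t)\in K^*,
$$
where $K^*$ is the dual cone. Every primal and dual feasible pair satisfies
$$
c^\top x-\sum_{t\in E}b(t)\nu(t)=\sum_{t\in E}\nu(t)y(x,t)+z^\top x,\tag{2.2}
$$
and each term on the right is nonnegative. We call constraint $t$ *tight* at $x$ if $y(x,t)=0$.

After a rotation we may suppose that $x_1>0$ on $K\setminus\{0\}$, as is already true for $\mathcal K^n$. The *lexicographic solution* of $\mathrm P(E)$ is the feasible point at which $(c^\top x,x_1,\dots,x_n)$ is lexicographically least. It exists whenever $\mathrm P(E)$ has a solution, since $x_1$ has compact level sets on $K$.

## 3 Explicit exchange algorithm

We state the algorithm with two discarding rules, one of which is fixed for the whole run. With rule (D) and $K=\mathcal K^n$, it is Algorithm 3.1 of [5].

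**Algorithm 3.1**

> **Step 0** Choose $\gamma>0$ and a finite set $E^0\subset T$. Let $x^0$ solve $\mathrm P(E^0)$, and set $k:=0$.
>
> **Step 1** Find $t^k\in T$ with $y(x^k,t^k)<-\gamma$. If there is none, stop. Otherwise put $\overline E^{k+1}:=E^k\cup\{t^k\}$.
>
> **Step 2** *Rule (D):* let $x^{k+1}$ and $\nu_{k+1}$ solve $\mathrm P(\overline E^{k+1})$ and $\mathrm D(\overline E^{k+1})$, and put $E^{k+1}:=\{t\in\overline E^{k+1}\mid\nu_{k+1}(t)>0\}$.
>
> *Rule (L):* let $x^{k+1}$ be the lexicographic solution of $\mathrm P(\overline E^{k+1})$, and put $E^{k+1}:=\{t\in\overline E^{k+1}\mid y(x^{k+1},t)=0\}$.
>
> **Step 3** Increase $k$ by one and go to Step 1.

We count an iteration when Step 2 is carried out. The first assumption below is from [5], and the second is the one our proof uses.

**Assumption A** *For every $k\ge1$ in the run, $\mathrm P(\overline E^k)$ and $\mathrm D(\overline E^k)$ have unique solutions and equal values.*

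**Assumption C** *One of the following holds.*

*(i) Rule (D) is used, the primal and dual subproblems have solutions with equal values, and $c^\top x^{k+1}>c^\top x^k$ for $k\ge1$.*

*(ii) Rule (L) is used, and the primal subproblems have solutions.*

Under either assumption, for $k\ge1$,
$$
x^k\text{ solves }\mathrm P(E^k),\quad\text{all }t\in E^k\text{ are tight at }x^k,\quad x^{k+1}\text{ is feasible for }\mathrm P(E^k).\tag{3.1}
$$
For rule (D) this follows from (2.2). For rule (L), $x^k$ is even the lexicographic solution of $\mathrm P(E^k)$. Indeed, a short move from $x^k$ toward a better point would still satisfy the discarded constraints.

The next lemma is essentially [5, Lemma 3.1(a)]. We include a proof that also covers discarded constraints that are tight with zero multiplier.

**Lemma 3.1** *For $K=\mathcal K^n$ and rule (D), Assumption A implies Assumption C(i).*

**Proof.** By (3.1) the values do not decrease. Suppose that $c^\top x^{k+1}=c^\top x^k$. Extend $\nu_k|_{E^k}$ by $\nu(t^k)=0$. The result $\nu$, with slack $z$, solves $\mathrm D(\overline E^{k+1})$. We construct a second solution. Put
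$$X:=\{x\mid y(x,t)=0\ (t\in E^k),\ y(x,t^k)\ge0\}.$$
By (2.2) and primal uniqueness, $X\cap K\cap z^\perp=\{x^{k+1}\}$.

First let $z=0$. The convex set $X$ contains the half-line $x^{k+1}+\Re_+(x^{k+1}-x^k)$ but meets $K$ in one point, so it misses $\operatorname{int}K$. Separation gives $z'\in K\setminus\{0\}$ with $\max_X z'^\top x=0$. By linear programming duality there is $\mu$ on $\overline E^{k+1}$ with
$$\mu(t^k)\ge0,\qquad \sum\mu(t)a(t)=-z',\qquad \sum\mu(t)b(t)=0.$$
Since $\nu>0$ on $E^k$, the vector $\nu+\varepsilon\mu$ is another dual solution for small $\varepsilon>0$.

Now let $z\neq0$. The set $K\cap z^\perp$ contains the distinct points $x^k$ and $x^{k+1}$. Hence $z$ lies on the boundary of $K$, and $K\cap z^\perp$ is the ray spanned by $v=\nabla\lambda_1(z)$. The constraints of $E^k$ are tight at two points of this ray, hence on all of it. So $y(\cdot,t^k)\ge0$ holds at exactly one point of the ray, which forces $b(t^k)=0$ and $a(t^k)^\top v<0$. Then $\lambda_1(z-\varepsilon a(t^k))>0$ for small $\varepsilon>0$, and raising $\nu(t^k)$ to $\varepsilon$ gives another dual solution. ∎

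**Lemma 3.2** *Suppose that Assumption C holds.*

*(a) We have $t^k\in E^{k+1}$ for $k\ge1$.*

*(b) Let $I$ be an interval of at least two positive iteration indices, and let $A$ be the affine hull of $\{x^k\mid k\in I\}$. There is a linear function $g^\top x$, nonconstant on $A$, such that $g^\top x^k$ is nondecreasing on $I$ and each $x^k$, $k\in I$, minimizes it over the feasible points of $\mathrm P(E^k)$ in $A$.*

**Proof.** The point $x^k$ is strictly better than $x^{k+1}$, in value under C(i) and lexicographically under C(ii). If $t^k\notin E^{k+1}$, then $x^k$ would be feasible for $\mathrm P(E^{k+1})$, which is impossible. This proves (a).

For (b), take the first of the functions $c^\top x,x_1,\dots,x_n$ that is nonconstant on $A$. Under C(i) this is $c^\top x$, and (3.1) applies. Under C(ii) the claim follows from lexicographic minimality. ∎

We next pass to homogeneous coordinates. Define unit vectors in $\Re^{n+1}$ by
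$$
u^k=(p^k,\tau_k):=\frac{(x^k,1)}{\|(x^k,1)\|},\qquad h^k:=\frac{(a(t^k),-b(t^k))}{\|(a(t^k),b(t^k))\|},
$$
and call $-\langle h^k,u^k\rangle\in(0,1]$ the *depth* of iteration $k$.

In the next two lemmas, $K$ is strictly convex, Assumption C holds, and iterations $1,\dots,N$ are carried out with depth at least $\rho\in(0,1]$. We put
$$
\kappa:=1+1/\rho,\qquad \eta:=\rho^2/13,\qquad r:=\min\{\omega(\eta),\rho/2\}.\tag{3.2}
$$
Thus $2\le\kappa\le2/\rho$ and $0<r\kappa\le1$. Iteration $k$ is *thick* if $B(p^k+p^{k+1},r)\subset K$, and *thin* otherwise. A thin iteration moves almost along a ray of $K$, and this cannot continue for long.

**Lemma 3.3** *Any string of consecutive thin iterations in $\{1,\dots,N\}$ has length less than $2\pi/\rho$.*

**Proof.** By (3.1) and Lemma 3.2(a),
$$
\langle h^k,u^k\rangle\le-\rho,\qquad\langle h^k,u^{k+1}\rangle=0,\qquad\langle h^k,u^{k+2}\rangle\ge0,\tag{3.3}
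$$
the last for $k<N$. Write $\|p^k\|=\sin s_k$ with $s_k\in[0,\pi/2)$.

Let $k$ be thin. Let $p$ be the longer and $q$ the shorter of $p^k,p^{k+1}$. We have $p\ne0$ because $u^k\ne u^{k+1}$. Put $v=p/\|p\|$ and $\varphi(s)=(v\sin s,\cos s)$. Thinness gives $\operatorname{dist}(q,\Re_+v)<\eta$, hence $\|q-\|q\|v\|<2\eta$. So for $j\in\{k,k+1\}$, the vector $u^j$ equals $\varphi(s_j)$ for one index and is within $2\eta$ of it for the other. By (3.3), $\rho\le\|u^{k+1}-u^k\|<|s_{k+1}-s_k|+2\eta$. Therefore
$$
|s_{k+1}-s_k|>\rho/2.\tag{3.4}
$$

Suppose that $k$ and $k+1$ are thin and that $s_k<s_{k+1}>s_{k+2}$. Both iterations then use the curve $\varphi$ through $u^{k+1}$. Since $\langle h^k,\varphi(s_{k+1})\rangle=0$, we have $\langle h^k,\varphi(s)\rangle=-\beta\sin(s_{k+1}-s)$ for some $\beta$. Evaluating at $s_k$ gives $\beta>\rho-2\eta>\rho/2$. By (3.4), $\sin(s_{k+1}-s_{k+2})\ge\rho/\pi$. Hence
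$$\langle h^k,u^{k+2}\rangle<-\frac{\rho^2}{2\pi}+\frac{2\rho^2}{13}<0,$$
contrary to (3.3).

Thus along a thin string $s_k$ first decreases and then increases. By (3.4), each phase has fewer than $\pi/\rho$ iterations. ∎

We count the thick iterations by induction on dimension. The *dimension* of an interval $I\subset\{1,\dots,N\}$ is that of $\operatorname{span}\{u^k\mid k\in I\}$. Let $G_d$ be the largest number of thick iterations in an interval of dimension at most $d$.

**Lemma 3.4** *For $1\le d\le n+1$, we have $G_d\le B_d:=(20\kappa)^{d-1}/(r\kappa)$.*

**Proof.** Consecutive vectors $u^k$ are linearly independent by (3.3), so $G_1\le1\le B_1$. Let $d\ge2$ and assume the claim for smaller dimensions. It suffices to treat an interval $I=[k_0,k_1]$ whose span $W$ has dimension exactly $d$. We divide the proof into three parts.

*(Part 1: progress as an angle.)* Take $A$ and $g$ from Lemma 3.2(b). Let $\bar g$ and $\bar e$ be the orthogonal projections of $(g,0)$ and $(0,1)$ onto $W$. They are linearly independent because $g^\top x$ is nonconstant on $A$.

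For $k\in I$, let $f^k$ be the unit vector along $\bar g-(g^\top x^k)\bar e$, and let $\theta_k\in(0,\pi)$ be its angle with $\bar e$. The vectors $f^k$ lie in one half-plane bounded by $\Re\bar e$, the angles $\theta_k$ are nondecreasing, and $\langle f^k,u^k\rangle=0$. Hence
$$
|\langle f^l,u^j\rangle|\le\|f^l-f^j\|\le|\theta_l-\theta_j|\qquad(j,l\in I).\tag{3.5}
$$
Moreover, for $l\in I$ and $\xi=(p,\tau)\in W$,
$$
p\in K,\quad a(t)^\top p-b(t)\tau\ge0\ \ (t\in E^l)\quad\Longrightarrow\quad\langle f^l,\xi\rangle\ge0.\tag{3.6}
$$
Indeed, for small $\varepsilon>0$, the vector $u^l+\varepsilon\xi$ is a positive multiple of some $(x,1)$, where $x\in A$ is feasible for $\mathrm P(E^l)$. Lemma 3.2(b) then gives $\langle f^l,u^l+\varepsilon\xi\rangle\ge0$.

*(Part 2: an alternative for each thick iteration.)* Set aside the index $k_1$ and all $l\in I$ for which $u^{k_0},\dots,u^l$ do not span $W$. These account for at most $1+G_{d-1}$ thick iterations. Let $l$ be any other thick index in $I$.

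Consider $t\in E^l$. If $t\in E^j$ for all $j\in[k_0,l]$, then $(a(t),-b(t))$ is orthogonal to $W$. Otherwise $t=t^j$, where $j\in[k_0,l-1]$ is the last index with $t\notin E^j$. List the indices arising in the second way as $j_1<\dots<j_m$, possibly with $m=0$. Let $\bar h_i$ be the projection of $h^{j_i}$ onto $W$. Then $\|\bar h_i\|\le1$ and
$$
\langle\bar h_i,u^{j_i}\rangle\le-\rho,\qquad\langle\bar h_i,u^j\rangle=0\quad(j_i<j\le l).\tag{3.7}
$$
By this triangular pattern, $\bar h_1,\dots,\bar h_m$ are linearly independent. They lie, together with $f^l$, in the $(d-1)$-dimensional space $W\cap(u^l)^\perp$. Hence $m\le d-1$. Write
$$
f^l=\sum_{i=1}^m\mu_i\bar h_i+w,\qquad w\in W,\quad w\perp\bar h_1,\dots,\bar h_m.\tag{3.8}
$$
If $w\neq0$, then $m\le d-2$.

When $w\ne0$, the vector $\xi=u^l+u^{l+1}-rw/\|w\|$ satisfies the hypothesis of (3.6). Its first $n$ coordinates lie in $K$ because $l$ is thick. It satisfies the linear constraints because $u^l$ and $u^{l+1}$ do, and because $w$ is orthogonal to $(a(t),-b(t))$ for every $t\in E^l$. So (3.5) and (3.6) give
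$$
r\|w\|\le\langle f^l,u^{l+1}\rangle\le\theta_{l+1}-\theta_l.\tag{3.9}
$$

Put $\alpha_i=\theta_l-\theta_{j_i}$ and $S_i=\|w\|+\sum_{i'\ge i}|\mu_{i'}|$. Take the inner product of (3.8) with $u^{j_i}$. By (3.5) and (3.7), we get $\rho|\mu_i|\le\alpha_i+S_{i+1}$, and so $S_i\le\kappa(\alpha_i+S_{i+1})$. It follows that
$$
1=\|f^l\|\le S_1\le\sum_{i=1}^m\kappa^i\alpha_i+\kappa^m\|w\|.
$$
If $\alpha_i<(3\kappa)^{-i}$ for all $i$, then $\kappa^m\|w\|>1/2$, and in particular $m\le d-2$. In view of (3.9), one of the following therefore holds:

- (I) $\theta_{l+1}-\theta_l>r/(2\kappa^{d-2})$;
- (II) $\theta_l-\theta_{j_i}\ge(3\kappa)^{-i}$ for some $i\le m$.

*(Part 3: counting.)* The angle increases by less than $\pi$ in total, so at most $2\pi\kappa^{d-2}/r$ indices satisfy (I).

In case (II), the interval $(\theta_{j_i},\theta_l]$ contains an integer multiple $\vartheta$ of $(3\kappa)^{-i}$. Assign $l$ to the pair $(i,\vartheta)$. Let $k(\vartheta)$ be the first index in $I$ with $\theta_k\ge\vartheta$. Then $j_i<k(\vartheta)\le l$. By (3.7), the vectors $u^{k(\vartheta)},\dots,u^l$ are orthogonal to the independent vectors $\bar h_1,\dots,\bar h_i\in W$. Thus the interval $[k(\vartheta),l]$ has dimension at most $d-i$.

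Applying this to the largest $l$ assigned to a given pair shows that the pair receives at most $G_{d-i}$ indices. For each $i$ there are at most $\pi(3\kappa)^i$ values of $\vartheta$. The number of thick iterations in $I$ is therefore at most
$$
1+G_{d-1}+\frac{2\pi\kappa^{d-2}}r+\pi\sum_{i=1}^{d-1}(3\kappa)^iG_{d-i}
\le\left(\frac1{40}+\frac1{40}+\frac{2\pi}{20}+\frac{3\pi}{17}\right)B_d<B_d .
$$
This completes the induction. ∎

The two counts give our main estimate.

**Theorem 3.1** *Let $K$ be strictly convex, and suppose that Assumption C holds. If all iterations have depth at least $\rho\in(0,1]$, then Algorithm 3.1 stops after at most $14(40/\rho)^n/r$ iterations, with $r$ as in (3.2). For $K=\mathcal K^n$, this number is at most $(40/\rho)^{n+4}$.*

**Proof.** If iterations $1,\dots,N$ are carried out, then Lemmas 3.3 and 3.4 give
$$
N\le B_{n+1}+(B_{n+1}+1)\frac{2\pi}\rho\le13\kappa B_{n+1}\le\frac{13(40/\rho)^n}r .
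$$
Adding iteration $0$ proves the first claim. For $\mathcal K^n$, Proposition 2.1 gives $r\ge\rho^4/1183$, and $14\cdot1183<40^4$. ∎

We now give conditions that keep the depth away from zero. Put $L:=\max_{t\in T}\|(a(t),b(t))\|$, and let $\Phi(x):=\max_{t\in T}(-y(x,t))$ be the largest violation at $x$.

**Theorem 3.2** *Suppose that $K=\mathcal K^n$ and Assumption A holds or, more generally, that $K$ is strictly convex and Assumption C holds. Then Algorithm 3.1 terminates in each of the following cases.*

*(a) The iterates satisfy $\|x^k\|\le M$ for some $M$.*

*(b) The solution set of (1.1) is nonempty and bounded, and $-y(x^k,t^k)\ge\sigma\Phi(x^k)$ for all $k$, with a fixed $\sigma\in(0,1]$.*

*(c) The test in Step 1 is replaced by $y(x^k,t^k)<-\gamma\|(x^k,1)\|$.*

*For $K=\mathcal K^n$, the number of iterations is at most (1.2) in case (a) and at most $(40L/\gamma)^{n+4}$ in case (c). In case (b) it is $O(\gamma^{-(n+4)})$ as $\gamma\to0$, with a constant depending only on the problem and on $\sigma$.*

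**Proof.** By Lemma 3.1 and Theorem 3.1, it suffices to bound the depth from below. It is at least $\gamma/(L\sqrt{1+M^2})$ in case (a) and at least $\gamma/L$ in case (c).

In case (b), let $V$ be the optimal value of (1.1). All iterates lie in $S=\{x\in K\mid c^\top x\le V\}$. We claim that there are $M,\delta>0$ with
$$
\Phi(x)\ge\delta\|(x,1)\|\qquad(x\in S,\ \|x\|\ge M).\tag{3.10}
$$
Otherwise, normalizing a sequence of counterexamples and passing to a limit gives a unit vector $v\in K$ with $c^\top v\le0$ and $a(t)^\top v\ge0$ for all $t$. This would be a recession direction of the solution set. Hence (3.10) holds, and every depth is at least $L^{-1}\min\{\sigma\delta,\gamma/\sqrt{1+M^2}\}$. ∎

**Remark** Case (a) contains [5, Theorem 3.1]. If (1.1) is feasible and $c\in\operatorname{int}K^*$, then all subproblems are solvable and the iterates are bounded. In that situation rule (L) terminates over a strictly convex cone with no further hypothesis.

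Whenever the solution set is nonempty and bounded, the outputs approach it as $\gamma\to0$. Indeed, for $\gamma<\delta$ they have norm less than $M$ by (3.10), and every limit point is feasible and lies in $S$.

## 4 Examples

In this section, we examine the restriction on the cone, the boundedness hypothesis, and the exponent in (1.2).

### 4.1 Several cones

We use the following facts from [3]. A symmetric cone of rank $m$ is self-dual for the trace inner product. It contains a Jordan frame, which consists of $m$ orthonormal vectors. An element of the cone orthogonal to all but one of them is a multiple of the remaining one. The symmetric cones of rank at most two are the images of the cones $\mathcal K^n$ under linear isomorphisms.

**Theorem 4.1** *Let $K$ be a product of two proper cones with total dimension at least three, or a symmetric cone of rank at least three. There are a strictly feasible problem (1.1) with $c\in\operatorname{int}K^*$ and a set $E^0$ with the following properties.*

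*(a) For $\gamma\le1/2$, Algorithm 3.1 with the most violated constraint never stops, under either rule.*

*(b) Assumption A holds, the iterates and dual slacks are bounded, and all retained multipliers are at least $2/3$.*

*(c) The values $c^\top x^k$ increase to $1$, while the optimal value is at least $6/5$.*

**Proof.** We first choose $p_0,p_1,p_2\in K$ and $g_0,g_1,g_2,g_*\in K^*$ with $g_i^\top p_j=\delta_{ij}$ and $g_*^\top p_j=0$, such that for $j=0,1,2$,
$$
\{x\in K\mid g_*^\top x=0,\ g_i^\top x=0\ (i\ne j)\}=\Re_+p_j.\tag{4.1}
$$

For a symmetric cone, let the $p_i$ be three members of a Jordan frame. Let $g_i$ represent the trace inner product with $p_i$, and let $g_*$ represent that with the sum of the other members.

For $K=K_1\times K_2$ with $\dim K_1\ge2$, let $p_0,p_1$ span distinct exposed rays of $K_1$, and let $p_2$ span an exposed ray of $K_2$. These exist by Straszewicz's theorem. Let $g_0,g_1\in K_1^*$ expose the rays of $p_1,p_0$, respectively. Let $g_2\in\operatorname{int}K_2^*$, and let $g_*\in K_2^*$ expose the ray of $p_2$. Extend all vectors by zero and rescale.

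Put $c=g_0+g_1+g_2+g_*$, which lies in $\operatorname{int}K^*$ by (4.1). With indices modulo 3, let $T=\{0,1,2\}\times[0,1/4]$ and
$$
a(i,s)=(1+2s)\Big(g_i+\big(1-\tfrac s2\big)g_{i+1}+\tfrac12g_{i+2}\Big),\qquad b(i,s)=(1+2s)(1-s).
$$
Large multiples of an interior point of $K$ are strictly feasible. Adding the three constraints with $s=0$ shows that the optimal value is at least $6/5$.

For $s>0$ we have
$$c-\frac{a(i,s)}{1+2s}=\tfrac s2g_{i+1}+\tfrac12g_{i+2}+g_* .$$
By (2.2) and (4.1), the problem with the single constraint $(i,s)$ has the unique solution $x(i,s)=(1-s)p_i$ and the unique multiplier $1/(1+2s)\ge 2/3$.

At $x(i,s)$, the constraints $(i,s')$ and $(i-1,s')$ are violated by at most $(1+2s')s\le3/8$. The constraint $(i+1,s')$ is violated by $\frac12(1+2s')(1+s-2s')$. This has its unique maximum at $s'=s/4$, with value $\frac12(1+s/2)^2>1/2$. So Step 1 selects $(i+1,s/4)$.

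At $x(i+1,s/4)$, the old constraint $(i,s)$ has slack $(1+2s)(s/4+s^2/8)>0$. Hence this point is the unique solution of the new subproblem, the dual solution is unique, and the old constraint is discarded. Starting from $E^0=\{(0,1/4)\}$, we obtain $x^k=(1-4^{-k-1})p_{k\bmod3}$ for all $k$, and (a)–(c) follow. ∎

Rule (D) is invariant under linear changes of variables. Theorems 3.2 and 4.1 therefore give a classification.

**Corollary 4.1** *Let $K$ be a symmetric cone. Assumption A and bounded iterates imply termination under rule (D), for all problems (1.1) and all $\gamma>0$, if and only if $K$ has rank at most two. For $K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m}$, this means that $m=1$ or $n_1+\dots+n_m=2$.*

### 4.2 Unbounded iterates

The remaining examples use the following consequence of (2.2).

$(\ast)$ Let a subproblem have $n+1$ constraints. Suppose that $n$ of them are tight at $x\in\operatorname{int}K$ and the other holds strictly. Suppose also that the tight normals are linearly independent and that $c$ is a combination of them with positive coefficients. Then the primal and dual solutions are unique with equal values, the primal solution is $x$, and exactly the tight constraints are retained.

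**Proposition 4.1** *There is a problem (1.1) over $\mathcal K^4$ with a nonempty bounded solution set that has an infinite run with $\gamma=1/4$ satisfying Assumption A.*

**Proof.** We minimize $v$ in the variables $(v,w_0,w_1,w_2)$, with the indices of $w$ and $R$ taken modulo 3. For $0\le\varepsilon\le1/16$, consider the preliminary constraints
$$
\begin{gathered}
R_i:\ w_i\ge1,\qquad S(\varepsilon):\ \varepsilon(w_0+w_1+w_2)\ge1,\\
Q(i,\varepsilon):\ v-\varepsilon w_i-\varepsilon^2(w_{i+1}+2w_{i+2})\ge1-9\varepsilon+3\varepsilon^2 .
\end{gathered}
$$
For $k\ge4$, put $S_k=S(2^{-k})$ and $Q_k=Q(k\bmod 3,2^{-k})$. With $\varepsilon=2^{-k}$, define the following points.

| point | $v$ | $(w_k,w_{k+1},w_{k+2})$ | retained constraints, all tight |
|---|---|---|---|
| $X_k$ | $1-7\varepsilon+3\varepsilon^2$ | $(1,\,2^k-2,\,1)$ | $Q_k,R_k,R_{k+2},S_k$ |
| $Y_k$ | $1-6\varepsilon+3\varepsilon^2$ | $(1,\,2^{k+1}-2,\,1)$ | $Q_k,R_k,R_{k+2},S_{k+1}$ |
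| $Z_k$ | $1-4\varepsilon+\varepsilon^2$ | $(1,\,0,\,2^{k+1}-1)$ | $Q_k,Q_{k+1},R_k,S_{k+1}$ |

Along $X_k\to Y_k\to Z_k\to X_{k+1}$, the entering constraints $S_{k+1},Q_{k+1},R_{k+1}$ are violated by $1/2$, $1+\varepsilon/2-3\varepsilon^2/2$ and $1$, respectively. The leaving constraints $S_k,R_{k+2},Q_k$ acquire the positive slacks $1$, $2^{k+1}-2$ and $\varepsilon/2+3\varepsilon^2/4$.

We check the conditions on the normals in $(\ast)$. At $X_k$ and $Y_k$ the normals are clearly independent. The vector $c=(1,0,0,0)$ is $\varepsilon^2(0,1,1,1)$ plus the combination of the normals of $Q_k,R_k,R_{k+2}$ with weights $1,\varepsilon-\varepsilon^2,\varepsilon^2$.

At $Z_k$, combine the normals of $Q_k$ and $Q_{k+1}$ with weights $\lambda=\varepsilon/2-\varepsilon^2/4$ and $\varepsilon^2$. The $w_{k+1}$- and $w_{k+2}$-components both equal $-(2\lambda\varepsilon^2+\varepsilon^4/4)$, and the $w_k$-component $-(\lambda\varepsilon+\varepsilon^4/2)$ is smaller. Adding positive multiples of the other two normals thus gives a positive multiple of $c$. For independence, map each normal to its $v$-component and the difference of its $w_{k+1}$- and $w_{k+2}$-components. The independent normals of $R_k,S_{k+1}$ go to zero, and those of $Q_k,Q_{k+1}$ go to $(1,\varepsilon^2)$ and $(1,-\lambda)$.

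To make the problem feasible, replace each constraint $a^\top x\ge b$ by $(a+bc)^\top x\ge b$, and each point $\xi$ in the table by $\xi/(1+c^\top\xi)$. Slacks are divided by $1+c^\top\xi\in(1,2)$, so the entering violations exceed $1/4$. The tight normals are multiplied by the invertible matrix $I+c\xi^\top$, which maps $c$ to a positive multiple of itself. Hence the conditions on the normals persist.

Now $S(0)$ reads $v\ge1$, and $(1,0,0,0)$ satisfies all the constraints. When $v=1$, the constraints $R_i$ and $Q(i,1/16)$ give $0\le w_i\le16$. Finally, take $K=\{x\mid v+w_0+w_1+w_2\ge\|x\|\}$. This circular cone is a linear image of $\mathcal K^4$. It contains $(1,0,0,0)$, so the solution set is nonempty and bounded. All the constructed points lie in its interior, and by $(\ast)$ they form an infinite run. ∎

### 4.3 A lower bound on the number of iterations

**Proposition 4.2** *For all integers $n\ge1$ and $q\ge2$, there is a feasible problem over $\mathcal K^n$ with $L\le3\sqrt n$ that has a run of $(q+1)^n-1$ iterations with $\gamma=1/(5q)$. The run satisfies Assumption A and $\|x^k\|\le2\sqrt n$. Hence the exponent in (1.2) cannot be replaced by a number less than $n$, whatever the constant.*

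**Proof.** Write $x=\xi+\sqrt n\,e_1$, where $e_i$ is the $i$th coordinate vector. The cube $\xi\in[0,1]^n$ then lies in $\operatorname{int}\mathcal K^n$. Put $v_j=j/(2q)$ for $0\le j<q$, and $v_q=1$. Let $c=(1,\varepsilon,\dots,\varepsilon^{n-1})$ with $\varepsilon=1/(4q)$.

The run visits the points $\xi=(v_{z_1},\dots,v_{z_n})$, $z\in\{0,\dots,q\}^n$, in lexicographic order. It keeps one constraint for each coordinate $i$, initially $\xi_i\ge0$.

In passing from $z$ to its successor, one digit $z_i$ increases and all later digits fall from $q$ to $0$. We exchange the constraint of coordinate $i$ for $\xi_i\ge v_{z_i+1}$, with one exception. If $z_i+1=q$ and some earlier digit is less than $q$, let $p<i$ be the last such position, and use instead
$$
(v_{z_p+1}-v_{z_p})\,\xi_i+\xi_p\ge v_{z_p+1}.
$$
This constraint is tight at $(\xi_p,\xi_i)=(v_{z_p},1)$ and at $(v_{z_p+1},0)$. These are the only values the pair takes before digit $i$ next increases.

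Thus every constraint stays tight until it is exchanged, and holds strictly at the next point. Every entering constraint is violated by at least $1/(4q)>\gamma$. Let $T$ consist of all the constraints used. They all hold at $\xi=(1,\dots,1)$, and $L^2\le2+(1+\sqrt n)^2\le9n$.

The $i$th normal is $\sigma_ie_i$ or $\sigma_ie_i+e_p$, with $p<i$ and $1/(2q)\le\sigma_i\le1$. So the normals form a nonsingular triangular system. Backward induction shows that the coefficients of $c$ satisfy $0<\nu_i\le2q\varepsilon^{i-1}$, because
$$\sum_{j>i}\nu_j\le\frac{2q\varepsilon^i}{1-\varepsilon}<\varepsilon^{i-1}.$$
Hence $(\ast)$ applies at every iteration. ∎

## 5 Concluding Remarks

Under Assumption A, the explicit exchange algorithm over a single SOC terminates whenever its iterates are bounded, and the worst-case exponent of $1/\gamma$ lies between $n$ and $n+4$. Over a product of several SOCs of total dimension at least three, a further hypothesis or a change in the algorithm is necessary.

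We have not determined the exact exponent. The lower bound uses an unfavorable choice in Step 1, so choosing the most violated constraint may be much faster. Our results concern one new constraint per iteration. They do not cover the multiple exchange variant mentioned in [5], for which the triangular pattern (3.7) can fail.
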